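# A Short Proof of One-Presentation Learning in Fuzzy ART

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Huang, Georgiopoulos, and Heileman proved that Fuzzy ART, with fast learning and enough category nodes, learns any list of complement-coded binary patterns in one presentation whenever α ≤ ρ/(1 − ρ). This paper derives their theorem directly from the definition of the algorithm, by one chain of inequalities and without auxiliary results. The same chain gives an explicit, list-dependent condition for analog patterns. Two examples concern larger α. The first shows that ρ/(1 − ρ) is the best bound that does not depend on the input dimension. The second disproves a bound of four list presentations stated by the same authors.*

**Keywords**—Neural network, Clustering, Fast learning, Adaptive resonance theory, Choice parameter, Fuzzy ART.

## 1. INTRODUCTION

Fuzzy ART is a clustering network due to Carpenter, Grossberg, and Rosen (1991). They showed that, under fast learning, one presentation of an input list suffices in the limit of a small choice parameter α. Huang, Georgiopoulos, and Heileman (1995), cited below as HGH, made this quantitative: for binary patterns and vigilance ρ, it is enough that α ≤ ρ/(1 − ρ). This is their Theorem 6.1, which they single out as their strongest result on the number of list presentations.

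Their proof proceeds in stages. A lower bound on template sizes (Proposition 3.1) leads to rules for the order of search (Proposition 4.1). These rules exclude uncommitted nodes (Theorem 4.1) and resets (Corollary 5.1) after the first presentation. A last computation compares subset nodes with mixed nodes. Geometric treatments of the search were later given by Georgiopoulos, Fernlund, Bebis, and Heileman (1996) and by Anagnostopoulos and Georgiopoulos (2002). We know of no published proof of the theorem that is simpler than the original one.

The proof given here needs none of the four preparatory results. It ranks the nodes by a cost, and shows that the single number (α + 1)/M, where M is the input dimension, separates a node that has already coded the pattern from every node that the pattern could modify. Mixed and uncommitted nodes are covered by the same inequality, and resets require no analysis.

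Some ingredients are inherited. The observation that a pattern keeps a subset node once it has been coded underlies the result of Carpenter et al. (1991). The estimates supplied by vigilance and by integrality appear in eqns (35) and (36) of HGH. The quantity called $e_j$ below also occurs in the choice-by-difference function of Carpenter and Gjaja (1994).

Section 2 defines the algorithm. Section 3 proves the theorem and then examines its scope. Section 4 applies the same cost to the other three theorems of HGH.

## 2. PRELIMINARIES—NOTATION

An *input pattern* is a complement-coded vector
$$\mathbf I=(a_1,\dots,a_M,1-a_1,\dots,1-a_M),\qquad 0\le a_i\le1 .$$
It is *binary* if each $a_i$ is 0 or 1. The *size* $|\cdot|$ of a vector is the sum of its components, so $|\mathbf I|=M$. The minimum $\wedge$ and the order $\le$ are taken componentwise. The parameters satisfy $\alpha>0$ and $0\le\rho\le1$.

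Each node $j$ of the category layer $F_2$ carries a weight vector $\mathbf W_j$, initially all ones. When $\mathbf I$ is presented, the nodes are examined in decreasing order of
$$T_j=\frac{|\mathbf I\wedge\mathbf W_j|}{\alpha+|\mathbf W_j|},$$
with ties broken arbitrarily. A node is *reset* if it fails the *vigilance test* $|\mathbf I\wedge\mathbf W_j|\ge\rho M$. The first node that passes *codes* the pattern. Under *fast learning*, its weight vector is then replaced by $\mathbf I\wedge\mathbf W_j$.

A node that has coded some pattern is *committed*, and its weight vector is called a *template*. Under fast learning a template has size at most $M$, whereas the weight vector of an uncommitted node has size $2M$. The network has *enough nodes* if an uncommitted node is always available.

A finite list of patterns is presented repeatedly, possibly in a different order each time. The weights *stabilize in $n$ list presentations* if none of them changes after the $n$th.

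For the pattern being presented, write
$$s_j=|\mathbf I\wedge\mathbf W_j|\le M,\qquad e_j=|\mathbf W_j|-s_j .$$
Thus $s_j$ is the weight that would survive fast learning at node $j$, and $e_j$ is the weight that would be erased. Learning leaves the node unchanged exactly when $e_j=0$, that is, when $\mathbf W_j\le\mathbf I$. Such a node is a *subset node*, and the other committed nodes are *mixed*. Define the *cost* of node $j$ by
$$C_j=\frac1{T_j}-1=\frac{\alpha+e_j}{s_j},\tag{1}$$
with $C_j=\infty$ if $s_j=0$. Nodes are examined in increasing order of cost.

## 3. NUMBER OF LIST PRESENTATIONS

Theorem 3.1 is Theorem 6.1 of HGH. The results that follow it are supplementary: Proposition 3.1 treats analog patterns, and Propositions 3.2 and 3.3 show what can happen for larger α. For ρ = 1 we read ρ/(1 − ρ) as ∞.

**THEOREM 3.1.** *Let a list of binary patterns be presented repeatedly to a Fuzzy ART network with fast learning and enough nodes. If $\alpha\le\rho/(1-\rho)$, no weight changes after the first list presentation.*

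*Proof.* The hypothesis says that $\rho>0$ and $\alpha/\rho\le\alpha+1$.

Suppose that $\mathbf I$ is presented, and that node $J$ has coded it before. Weights never increase, so $\mathbf W_J\le\mathbf I$ still holds, giving $e_J=0$ and $s_J=|\mathbf W_J|$. Also $|\mathbf W_J|\ge\rho M$, because $J$ passed the vigilance test when it last coded a pattern. Hence $J$ passes the test now, and the search ends at $J$ or earlier.

Let $j$ be any node, committed or not, that would change if it coded $\mathbf I$. The weights are binary, so $e_j\ge1$, and
$$C_J=\frac{\alpha}{s_J}\;\le\;\frac{\alpha}{\rho M}\;\le\;\frac{\alpha+1}{M}\;\le\;\frac{\alpha+e_j}{s_j}=C_j.\tag{2}$$
The last inequality is strict unless $|\mathbf W_j|=M+1$. Since $|\mathbf W_j|$ is at most $M$ or equal to $2M$, this exception requires $M=1$, and then $C_J=\alpha<\alpha+1=C_j$. So $C_J<C_j$ in every case, and the search never reaches $j$. ■

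REMARKS. (1) The absence of resets now comes as a consequence. The node $k$ examined first has $C_k\le C_J$. Therefore $e_k=0$, and so $s_k\ge s_J\ge\rho M$.

(2) HGH add that, for $M\ge3$, the condition $\alpha\le2/(M-2)$ is sufficient however small ρ is. The same proof covers this. An uncommitted node always passes the vigilance test and costs $1+\alpha/M$. A step that reduces a weight vector to size at most 1 would cost at least $1+\alpha$, so it never occurs. Hence $s_J\ge2$, and (2) may begin with $C_J\le\alpha/2\le(\alpha+1)/M$.

For analog patterns HGH give no explicit bound on α, since $e_j$ can be arbitrarily small. For a given list, however, a bound can be read from the data.

**PROPOSITION 3.1.** *Let analog patterns $\mathbf I^1,\dots,\mathbf I^P$, not all equal, be presented repeatedly to a Fuzzy ART network with fast learning and enough nodes. Let δ be the least positive number of the form $I^p_i-I^q_i$. If $\alpha\le\delta\rho/(1-\rho)$, the weights stabilize in one list presentation.*

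*Proof.* The $i$th component of a template is the $i$th component of some pattern in the list, and an uncommitted node has $e_j=M\ge\delta$. Thus $e_j>0$ implies $e_j\ge\delta$. Repeat the proof of Theorem 3.1 with $(\alpha+\delta)/M$ in place of $(\alpha+1)/M$. The last inequality in (2) is strict unless $|\mathbf W_j|=M+\delta$, which forces $M=\delta=1$. In that case the list is binary and Theorem 3.1 applies. ■

**PROPOSITION 3.2.** *Assume fast learning and enough nodes, and fix $0<\rho<1$ and $\alpha>\rho/(1-\rho)$. For every sufficiently large $M$, there is a binary list for which a weight changes during the second presentation.*

*Proof.* (By example) Put $m=\lceil\rho M\rceil$ and $D=M-m$. Since $\rho(\alpha+1)<\alpha$, for large $M$ we have
$$\alpha+1\le m\le M-1,\qquad \frac{\alpha+1}{M-1}<\frac{\alpha}{m}.\tag{3}$$
For $0\le k\le D+1$, let $\mathbf I^k$ be the binary pattern with $a_i=1$ exactly when $i\le k$. Present these patterns in order.

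Pattern $\mathbf I^0$ commits node 1. By induction, each later $\mathbf I^k$ finds $s_1=M-k$ and $e_1=1$. For $k\le D$, node 1 passes the vigilance test and costs at most $(\alpha+1)/m\le1$. This is less than the cost of an uncommitted node, so node 1 codes $\mathbf I^k$. For $k=D+1$ it fails the test, and $\mathbf I^{D+1}$ commits node 2.

Suppose that no further change has occurred when $\mathbf I^D$ returns. Its only subset node is node 1, with cost $\alpha/m$. Node 2 passes the test and costs $(\alpha+1)/(M-1)$, which is smaller by (3). So node 1 does not code $\mathbf I^D$, and a weight changes. ■

Proposition 6.4 of HGH, for which they give a proof sketch, assumes binary patterns, fast learning, enough nodes, $M\ge9$, and *cyclic* presentation (the same order every time). It asserts stabilization in four list presentations when
$$\tfrac15M(M-6)<\alpha\le\tfrac14M(M-5)\quad\text{or}\quad 1-\tfrac5M<\rho\le1-\tfrac4M .$$
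The parameters of the next result lie in both ranges, so that assertion is false.

**PROPOSITION 3.3.** *Assume fast learning and enough nodes, and let $M=12$, $\alpha=20$, $\rho=0.6$. There is a cyclically presented list of nine binary patterns for which a weight changes during the fifth presentation.*

*Proof.* (By example) Name the twelve coordinates $x_k,y_k,z_k$, for $1\le k\le4$. Before complement coding, let $\mathbf X^k$ have a one only at $x_k$, let $\mathbf Y^k$ have ones only at $y_k$ and $z_k$, and let $\mathbf Z$ be zero. The list is
$$\mathbf X^1,\dots,\mathbf X^4,\ \mathbf Y^1,\dots,\mathbf Y^4,\ \mathbf Z .$$
The size of a minimum of binary patterns is the number of these twelve coordinates on which they all agree. This gives Table 1. An uncommitted node costs $32/12$, and
$$\tfrac{22}{10}<\tfrac{20}{9}<\tfrac{21}{9}<\tfrac{20}{8}<\tfrac{23}{9}<\tfrac{21}{8}<\tfrac{32}{12}<\tfrac{22}{8}.$$

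**TABLE 1. Costs in Proposition 3.3** ($l\ne k$; "fails" refers to the vigilance test)

| Template | Size | $\mathbf X^k$ | $\mathbf X^l$ | $\mathbf Y^k$ | $\mathbf Y^l$ | $\mathbf Z$ |
|---|---|---|---|---|---|---|
| $\mathbf X^1\wedge\dots\wedge\mathbf X^4$ | 8 | 20/8 | 20/8 | fails | fails | 20/8 |
| $\mathbf Y^k$ | 12 | 23/9 | 23/9 | 20/12 | 24/8 | 22/10 |
| $\mathbf Y^k\wedge\mathbf Z$ | 10 | 21/9 | 21/9 | 20/10 | 22/8 | 20/10 |
| $\mathbf Y^k\wedge\mathbf Z\wedge\mathbf X^k$ | 9 | 20/9 | 21/8 | 20/9 | fails | 20/9 |

In the first presentation $\mathbf X^1$ commits node 0, which then codes $\mathbf X^2,\mathbf X^3,\mathbf X^4$ at costs $22/10$, $21/9$, $21/8$. Each $\mathbf Y^k$ commits a new node $k$, and $\mathbf Z$ reduces one of these nodes to size 10. The nodes of size 12 are tied for $\mathbf Z$. Since the order of the $\mathbf Y^k$ within the list plays no role, we may number them in the order in which $\mathbf Z$ selects them.

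Suppose that presentation $k+1$, where $1\le k\le4$, begins with node $k$ of size 10, nodes $1,\dots,k-1$ of size 9, and nodes $k+1,\dots,4$ of size 12, with templates as in Table 1. This holds for $k=1$. The table shows that:

- each $\mathbf X^l$ with $l<k$ is coded by node $l$, without change;
- $\mathbf X^k$ reduces node $k$ to size 9;
- each $\mathbf X^l$ with $l>k$ is coded by node 0, and each $\mathbf Y^l$ by node $l$, without change;
- if $k<4$, then $\mathbf Z$ reduces node $k+1$ to size 10.

By induction, $\mathbf X^4$ modifies node 4 in the fifth presentation. ■

## 4. TEMPLATE AND ACCESS PROPERTIES

The cost also gives brief proofs of Theorems 3.1, 4.1, and 4.2 of HGH for networks with enough nodes. Nothing in Section 3 depends on them. Part (a) below is a condensed form of their argument. By *slow learning* we mean the update $\mathbf W_j\leftarrow(1-\beta)\mathbf W_j+\beta(\mathbf I\wedge\mathbf W_j)$ with $0<\beta<1$.

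**PROPOSITION 4.1.** *Consider a Fuzzy ART network with enough nodes, binary or analog patterns, and fast or slow learning.*

*(a) No two committed nodes have the same template.*

*(b) Under fast learning, the search for a previously coded pattern never reaches an uncommitted node.*

*(c) If $\mathbf W_J=\mathbf I$ when $\mathbf I$ is presented, then $J$ is examined first and codes $\mathbf I$.*

*Proof.* A node that codes a pattern has cost at most $1+\alpha/M$, because an uncommitted node has this cost and passes the vigilance test.

(a) Suppose that $\mathbf I$ changes the weights of node $j$ from $\mathbf W$ to $\mathbf W'\ne\mathbf W$. Since $\mathbf I\wedge\mathbf W\le\mathbf W'\le\mathbf W$, the change preserves $s_j$ and lowers $e_j$, so it lowers the finite cost $C_j$. A node already holding $\mathbf W'$ would therefore have been examined before $j$ and accepted.

(b) Let $J$ have coded $\mathbf I$ before. As in the proof of Theorem 3.1, it passes the test and costs $\alpha/|\mathbf W_J|$. At its most recent change it cost $(\alpha+e)/|\mathbf W_J|\le1+\alpha/M$ for some $e>0$. Its present cost is thus less than $1+\alpha/M$.

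(c) By (1), every node has $C_j\ge\alpha/M$, with equality exactly when $\mathbf W_j=\mathbf I$. By (a), only $J$ attains equality, and it passes the test since $s_J=M$. ■

## 5. SUMMARY

The one-presentation theorem of HGH follows from a single comparison. With binary patterns and fast learning, a node that has already coded a pattern passes the vigilance test and costs at most $\alpha/(\rho M)$. Any node that the pattern would modify costs at least $(\alpha+1)/M$. The condition $\alpha\le\rho/(1-\rho)$ says exactly that the first number does not exceed the second.

For $0<\rho<1$, this bound on α cannot be raised uniformly in $M$. It extends to a finite analog list after multiplication by the smallest positive gap between corresponding components. Outside this range, the four-presentation bound in Proposition 6.4 of HGH fails for a list of nine patterns.
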